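# SHARP BOUNDS FOR DETERMINISTIC MULTIDISTANCE PROJECTION METHODS WITH WEIGHTED ENTROPIES

Claude

*Autonomous unpublished manuscript*

A *multidistance* method projects onto each convex set in a Bregman distance chosen to suit that set. We determine the cost of this freedom for weighted Kullback-Leibler distances with known weights in $[1,\kappa]$. We consider deterministic methods that reach the sets only through these projections, and we count projections in the worst case over all dimensions.

Suppose that two sets have a common point within unweighted distance $R$ of the starting vector. For large $R/\varepsilon$, the number of projections needed to come within unweighted distance $\varepsilon$ of both sets has exact order
$$\frac{\kappa}{1+\log\kappa}\cdot\frac R\varepsilon .$$
Byrne's *multidistance successive generalized projection* (MSGP) algorithm needs order $\kappa R/\varepsilon$. It can therefore be improved by a logarithmic factor, and by no more.

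For minimizing the unweighted distance over one set, the projected form of Byrne's *interior point algorithm* (IPA) has approximation ratio $1/(1-(1-1/\kappa)^N)$ after $N$ projections. We show that this ratio is exactly optimal, for every $N$ and every $\kappa>1$.

## 1. INTRODUCTION

In [5] Bregman finds a common point of several convex sets by projecting onto them in turn, always in the same generalized distance. In [8] Censor and Elfving give a simultaneous algorithm in which each set has its own distance. In [6] Byrne proves convergence of a successive algorithm of this kind, the MSGP, for the Bregman-Legendre functions of Bauschke and Borwein [4]. He derives from it an optimization method, the IPA. Both algorithms rely on one distance dominating the others.

Weighted entropies supply the motivating examples. For $a\ge0$ and $b>0$ let $KL(a,b)=a\log(a/b)+b-a$, and for vectors in $R^J$ let
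$$KL(x,z)=\sum_j KL(x_j,z_j),\qquad KL_w(x,z)=\sum_j w_jKL(x_j,z_j).$$
The $KL$ projection onto a hyperplane $\langle a,x\rangle=b$ with positive data generally has no closed form. With $w=a$, the $KL_w$ projection of $z$ is simply $bz/\langle a,z\rangle$.

This convenience has a price. If the weights range over $[1,\kappa]$, domination shortens some steps by the factor $\kappa$. We ask how much of that loss a better algorithm could recover. For weighted Euclidean distances much of it can be recovered, since Nesterov's method [13] approximates an unweighted projection with $O(\sqrt\kappa\log(1/\varepsilon))$ weighted ones. For weighted entropies we obtain the following answers. Both concern deterministic methods and guarantees that hold in every dimension.

*Feasibility.* Write $KL(C,x)=\min_{p\in C}KL(p,x)$. For two sets we measure the error by a proximity function of the type studied by Byrne and Censor [7],
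$$\Psi(x)=KL(C_1,x)+KL(C_2,x). \tag{1}$$
Suppose that some $c\in C_1\cap C_2$ has $KL(c,x^0)\le R$, and that $R\ge2100\varepsilon$. The least number of weighted projections that guarantees $\Psi\le\varepsilon$ is within absolute constant factors of $\kappa R/((1+\log\kappa)\varepsilon)$. The MSGP needs order $\kappa R/\varepsilon$.

*Optimization.* Let $\hat x$ minimize $KL(x,x^0)$ over one set $C$, and put $q=1-1/\kappa$. With $N$ weighted projections the projected IPA finds a member of $C$ whose value is at most $1/(1-q^N)$ times the minimum. It also reduces the weighted distance to $\hat x$ by the factor $q^N$. We prove that neither constant can be improved.

The closest earlier lower bounds concern gradient oracles. In [9] Dragomir, Taylor, d'Aspremont and Bolte show that the $O(1/N)$ rate of the Bregman gradient method is optimal when both the objective and the kernel are chosen adversarially. In [1] Aguirre and Ostrovskii rule out acceleration for objectives that are smooth relative to the entropy. In our problems the objective and the kernel are explicit, separable and known. Only a set is hidden, and each call to the oracle solves a whole optimization problem over that set. Our proofs use the resisting-oracle idea of Nemirovski and Yudin [12], including their device of decreasing thresholds.

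Section 2 collects the facts we need. Section 3 gives the faster feasibility algorithm, Section 4 treats the IPA, and Section 5 proves the lower bound for feasibility.

## 2. WEIGHTED ENTROPY PROJECTIONS

Throughout, $\kappa\ge1$ and every weight vector lies in $[1,\kappa]^J$. We put $KL(0,0)=0$ and $KL(a,0)=+\infty$ for $a>0$. For an index set $U$ we write $u(U)=\sum_{j\in U}u_j$, and $1_U$ is the indicator vector of $U$.

A set is *admissible* if it is a closed convex subset of the nonnegative orthant that contains a positive vector. For admissible $C$ and positive $z$, the minimizer $P^w_Cz$ of $KL_w(\cdot,z)$ over $C$ exists, is unique and is positive [4]. One evaluation of $P_C^w$ is a *call*.

A *method* is given the dimension, a positive vector $x^0$, the weights and any accuracy parameters. It chooses each call, and finally a nonnegative output $\bar x$, as an arbitrary function of these data and the answers received so far. All other computation is free. In particular, the vectors to be projected are not restricted to any span.

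**R1:** We have $KL\le KL_w\le\kappa KL$, and $KL(tx,tz)=tKL(x,z)$ for $t>0$.

**R2:** For scalars $a\geq0$ and $b>0$,
$$(\sqrt a-\sqrt b)^2\le KL(a,b),\qquad \frac{(a-b)^2}{2\max(a,b)}\le KL(a,b)\le\frac{(a-b)^2}{b}.$$
So the Hellinger metric $H(x,z)=\big(\sum_j(\sqrt{x_j}-\sqrt{z_j})^2\big)^{1/2}$ satisfies $H^2\le KL$. For positive $p\in C_1$ and $p'\in C_2$,
$$\Psi\Big(\frac{p+p'}2\Big)\le\sum_j\frac{(p_j-p'_j)^2}{p_j+p'_j}\le2H(p,p')^2. \tag{2}$$

**R3:** Let $z$ be positive, let $g\in R^J$, and let $p$ be the image under $P_C^w$ of the vector with entries $z_je^{-g_j/w_j}$. Then every $c\in C$ satisfies
$$\langle g,p\rangle+KL_w(p,z)\le\langle g,c\rangle+KL_w(c,z)-KL_w(c,p). \tag{3}$$
Indeed, (3) is a rearrangement of the optimality condition $\sum_j(g_j+w_j\log(p_j/z_j))(c_j-p_j)\ge0$. In particular, it is a linear inequality in $c$. For $g=0$ it is Bregman's inequality.

**R4:** If $u$ is a probability vector, $a\ge0$ is nonzero and $g$ is arbitrary, then
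$$KL(u,a)\ge\langle g,u\rangle-\log\frac{\sum_ja_je^{g_j}}{\sum_ja_j}. \tag{4}$$
This follows from Gibbs' inequality, since normalizing $a$ does not increase $KL(u,a)$. Suppose that $a(U)\le\beta\sum_ja_j$, with $0<\beta\le1$. The choice $g=\log(1/\beta)1_U$ gives
$$KL(u,a)\ge u(U)\log(1/\beta)-\log2, \tag{5}$$
which also holds when $a=0$.

**R5:** If $C\subseteq C'$ and $P^w_{C'}z\in C$, then $P_C^wz=P^w_{C'}z$.

Our examples have two blocks of coordinates, with weight $\kappa$ on the first and weight $1$ on the second. We write $[u,v]$ for the vector $(u/\kappa,v)$. By R1,
$$\begin{aligned}KL_w([u,v],[a,b])&=KL(u,a)+KL(v,b),\\ KL([u,v],[a,b])&=\kappa^{-1}KL(u,a)+KL(v,b).\end{aligned} \tag{6}$$
The Karush-Kuhn-Tucker conditions then give the following.

**R6:** Let $C$ consist of the $[u,v]$ for which $u$ and $v$ are probability vectors satisfying finitely many inequalities $\langle A_l,u\rangle+\langle B_l,v\rangle\ge t_l$. If $C$ is admissible, then $[u,v]=P^w_C[a,b]$ has the form
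$$u_j=Ka_j\exp\Big(\sum_l\mu_lA_{lj}\Big),\qquad v_j=K'b_j\exp\Big(\sum_l\mu_lB_{lj}\Big).$$
Here $K,K'>0$ and $\mu_l\ge0$, and $\mu_l=0$ unless the $l$th inequality is tight.

## 3. IMPROVING THE MSGP ALGORITHM

**Assumptions and notation:**

In this section $C_1$ and $C_2$ are admissible sets with weight vectors $w^1$ and $w^2$, and some $c\in C_1\cap C_2$ has $KL(c,x^0)\le R$.

**The rate of the MSGP:**

The distance $\kappa KL$ dominates both weighted distances. With $i$ alternating between $1$ and $2$, the MSGP step is
$$p^k=P^{w^i}_{C_i}x^k,\qquad x_j^{k+1}=x_j^k\,(p_j^k/x_j^k)^{w^i_j/\kappa}.$$
Inequality (13) of [6], together with R1, gives
$$\kappa KL(c,x^k)-\kappa KL(c,x^{k+1})\ge KL(x^{k+1},p^k)+KL(p^k,x^k).$$
Sum this over $N\ge2$ steps. For some $k\le N-2$ we get
$$KL(x^{k+1},p^k)+KL(p^{k+1},x^{k+1})\le\frac{\kappa R}{N-1}.$$
By R2, the midpoint of $p^k$ and $p^{k+1}$ has $\Psi\le4\kappa R/(N-1)$.

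This order is attained. In the nonnegative orthant of $R^3$ take
$$C_1=\{x_1=1\},\quad C_2=\{x_1+x_2=2\},\quad w^1=(\kappa,\kappa,\kappa),\quad w^2=(1,1,\kappa),$$
with $x^0=(1,e^{-R},1)$ and $c=(1,1,1)$. Each sweep multiplies $x_2$ by at most $2^{1/\kappa}$. So during the first $\kappa(R-3)$ calls, all iterates and projections, and all their averages, have $x_2\le1/4$. Every $p\in C_2$ has $p_1\ge3/2$ or $p_2\ge1/2$. By R2, all these points therefore satisfy
$$\Psi\ge\min\Big\{\tfrac12\big(\sqrt{3/2}-1\big)^2,\ \big(\sqrt{1/2}-\tfrac12\big)^2\Big\}>\frac1{50}.$$

**A preliminary result:**

Put
$$L=1+\tfrac14\log\kappa,\qquad n=\big\lceil\max\{8L^2e^{2L+1},\ \kappa/L\}\big\rceil,\qquad\alpha=1/n.$$
Since $e^{2L+1}=e^3\sqrt\kappa$, we have $n=O(\kappa/(1+\log\kappa))$, with an absolute constant.

Let $\varphi$ be the Huber function
$$\varphi(r)=\tfrac12(r-1)^2\quad(0\le r\le2),\qquad\varphi(r)=r-\tfrac32\quad(r\ge2).$$
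Its tangent lines are $\ell_s(r)=s(r-1)-s^2/2$, for $|s|\le1$. Checking the two pieces separately gives
$$\tfrac12(\sqrt r-1)^2\le\varphi(r)\le3(\sqrt r-1)^2,\qquad\varphi(1+\theta t)\le\theta^2\varphi(1+t), \tag{7}$$
the latter for $\theta\ge1$ and $1+\theta t\ge0$.

For $y\ge0$ and $z>0$ define
$$\sigma(y,z)=\begin{cases}\varphi'((1-\alpha)y+\alpha z),&z<8L,\\ 1,&z\ge8L.\end{cases}$$

**Lemma 3.1** *Let $s=\sigma(y,z)$. For every $r\ge0$,*
$$\varphi((1-\alpha)y+\alpha r)\le(1-\alpha)\varphi(y)+\alpha\Big(\ell_s(r)+\frac{KL(r,z)}L\Big). \tag{8}$$

**Proof:** Suppose first that $z\ge8L$. By convexity it is enough to show that $\varphi(r)-\ell_1(r)\le KL(r,z)/L$. The left side vanishes for $r\ge2$. For $r<2$ it is at most $2$, while $KL(r,z)\ge(\sqrt{8L}-\sqrt2)^2\ge2L$.

Now suppose that $z<8L$, and put $d=r-z$. The line $\ell_s$ is tangent to $\varphi$ at $(1-\alpha)y+\alpha z$. The derivative $\varphi'$ is 1-Lipschitz and takes values in $[-1,1]$. Hence
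$$\varphi((1-\alpha)y+\alpha r)\le(1-\alpha)\ell_s(y)+\alpha\ell_s(r)+\alpha\min\{\alpha d^2/2,\ 2|d|\}.$$
Since $\ell_s\le\varphi$, it remains to bound the minimum by $KL(r,z)/L$.

Let $T=8Le^{2L+1}$, so that $\alpha\le1/(LT)$. If $r\le T$, then R2 gives $KL(r,z)\ge d^2/(2T)\ge L\alpha d^2/2$. If $r>T$, then $KL(r,z)\ge r(\log(r/z)-1)\ge2Lr\ge2L|d|$. ∎

The divisor $L$ in (8) permits steps of logarithmic length.

**The algorithm:**

The inner loop uses the averaging pattern of accelerated Bregman methods, as in Auslender and Teboulle [2] and Hanzely, Richtárik and Xiao [10]. The uniform triangle-scaling estimate of [10] gives no acceleration for $KL$. Our gain comes from working with $\varphi$ and from the second case in the definition of $\sigma$.

**Algorithm 3.1** *Let $C$ be admissible, with weights $w$, and let $x$ be positive. Put $\Phi(y)=\sum_jx_j\varphi(y_j/x_j)$ and $y^0=z^0=x$. For $k=0,\dots,2n-1$ let*
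$$s^k_j=\sigma(y_j^k/x_j,\ z_j^k/x_j),\qquad z^{k+1}=P_C^w\big((z_j^ke^{-Ls_j^k/w_j})_j\big),\qquad y^{k+1}=(1-\alpha)y^k+\alpha z^{k+1}.$$
*Choose $k\in\{n+1,\dots,2n\}$ minimizing $\Phi(y^k)$, and put $\lambda=(1-\alpha)^k$. Return the point $p=(y^k-\lambda x)/(1-\lambda)$. Return also the polyhedron $Q$ of all nonnegative vectors satisfying the $2n$ inequalities (3) produced by the calls.*

**Proposition 3.1** *The point $p$ is positive, $p\in C\subseteq Q$, and $H(p,x)^2\le56\,KL(Q,x)$.*

**Proof:** The point $p$ is a convex combination of $z^1,\dots,z^k$, and $C\subseteq Q$ by R3.

Let $b\in Q$. Apply (8) to $y_j^k/x_j$, $z_j^k/x_j$ and $r=z_j^{k+1}/x_j$, multiply by $x_j$, and sum over $j$. Then use $KL\le KL_w$, inequality (3) with $g=Ls^k$, and $\ell_s\le\varphi$. The result is
$$\Phi(y^{k+1})\le(1-\alpha)\Phi(y^k)+\alpha\Phi(b)+\frac\alpha L\big(KL_w(b,z^k)-KL_w(b,z^{k+1})\big).$$
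We have $\Phi(y^0)=0$, and $\Phi(b)\le3KL(b,x)$ by (7) and R2. Summing over $k$ therefore gives
$$\sum_{k=1}^{2n}\Phi(y^k)\le2n\Phi(b)+\frac\kappa LKL(b,x)\le7n\,KL(b,x).$$
So the chosen index has $\Phi(y^k)\le7KL(b,x)$.

Finally, $\lambda\le1/2$ and $p-x=(y^k-x)/(1-\lambda)$. By (7),
$$H(p,x)^2\le2\Phi(p)\le8\Phi(y^k)\le56\,KL(b,x).\qquad∎$$

**Algorithm 3.2** *Start with $x=x^0$. Apply Algorithm 3.1 at $x$ to each $C_i$, obtaining $p_i$ and $Q_i$. If $KL(Q_i,x)\le\varepsilon/448$ for both $i$, output $(p_1+p_2)/2$. Otherwise replace $x$ by its unweighted $KL$ projection onto a $Q_i$ for which the test fails, and repeat.*

The polyhedra $Q_i$ are known explicitly, so projecting onto them requires no calls.

**Theorem 3.1** *Algorithm 3.2 stops after at most $4n(1+448R/\varepsilon)$ calls, and its output satisfies $\Psi\le\varepsilon$.*

**Proof:** Since $c\in Q_i$, Bregman's inequality shows that each replacement of $x$ lowers $KL(c,x)$ by more than $\varepsilon/448$. So there are at most $1+448R/\varepsilon$ rounds, each with $4n$ calls. In the last round Proposition 3.1 gives $H(p_i,x)^2\le\varepsilon/8$ for both $i$. Hence $H(p_1,p_2)^2\le\varepsilon/2$, and (2) applies. ∎

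## 4. EXACT OPTIMALITY OF THE PROJECTED IPA

**Assumptions:**

In this section $\kappa>1$, $q=1-1/\kappa$ and $N\ge1$. There is one admissible set $C$, with weights $w$, and $\hat x$ minimizes $F(x)=KL(x,x^0)$ over $C$.

**The projected IPA:**

The Bregman distance of $F$ is $KL$, which is dominated by $KL_w$. An IPA step for this pair, followed by a projection, takes the following form.

**Algorithm 4.1** *For $k=0,1,\dots$ let $x^{k+1}$ be the image under $P^w_C$ of the vector with entries $(x_j^k)^{1-1/w_j}(x_j^0)^{1/w_j}$.*

This is an instance of the method analyzed by Bauschke, Bolte and Teboulle [3] and by Lu, Freund and Nesterov [11]. The next bounds follow from the argument in [11], which we repeat for completeness.

**Proposition 4.1** *The iterate $x^N$ lies in $C$, and*
$$F(x^N)\le\frac{F(\hat x)}{1-q^N},\qquad KL_w(\hat x,x^N)\le q^NKL_w(\hat x,x^0).$$

**Proof:** Apply (3) with $z=x^k$ and $g=\nabla F(x^k)$, and use R1. For all $c\in C$ we get
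$$F(x^{k+1})\le F(c)+q\,KL_w(c,x^k)-KL_w(c,x^{k+1}).$$
Taking $c=x^k$ shows that $F(x^k)$ is nonincreasing for $k\ge1$. Taking $c=\hat x$ and iterating gives
$$KL_w(\hat x,x^N)+\kappa(1-q^N)\big(F(x^N)-F(\hat x)\big)\le q^NKL_w(\hat x,x^0)\le\kappa q^NF(\hat x).$$
Both bounds follow. ∎

**The lower bound:**

**Theorem 4.1** *Let $0<\gamma<1$. For each of the two statements below there are $J$, $x^0$ and $w\in\{1,\kappa\}^J$ with the following property. For every deterministic method making at most $N$ calls, there is an admissible polytope $C$ on which the output $\bar x$ satisfies that statement.*

*(a) Either $\bar x\notin C$ or $F(\bar x)>\gamma F(\hat x)/(1-q^N)$.*

*(b) $KL_w(\hat x,\bar x)>\gamma q^NKL_w(\hat x,x^0)$.*

Each constraint in the proof can be met by concentrating either $u$ or $v$ on a small set. By (6), concentrating $u$ is $\kappa$ times cheaper for $F$ than it appears to the projection. We arrange for every call to concentrate $v$ instead, so that it reveals only one new constraint.

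**Proof:** Take $\theta\in[0,1)$, $M>0$ and $\delta>0$, with $1/\delta$ an integer larger than $N+2$. Put $M_k=q^{k-1}M$, so that $M_k/\kappa=M_k-M_{k+1}$. Define
$$\alpha_k=\frac1{\lceil e^{M_k}\rceil},\quad\beta_k=\delta^2\alpha_k\quad(1\le k\le N),\qquad\beta_{N+1}=\frac\delta{\lceil e^{\kappa\theta M_{N+1}}\rceil}.$$
Both blocks have $m=\prod_{k=1}^{N+1}\beta_k^{-1}$ coordinates. Let $x^0=[u^0,v^0]$, where $u^0$ and $v^0$ are uniform probability vectors. We may assume that the method makes exactly $N$ calls.

*Construction of the set.* We build decreasing index sets $U_k$ in the first block and increasing index sets $V_k$ in the second. Initially $U_0$ is the whole first block and $V_0=\emptyset$. Let $C^k$ consist of the $[u,v]$ for which $u$ and $v$ are probability vectors and
$$u(U_l)+v(V_l)\ge1-l\delta,\qquad l=1,\dots,k. \tag{9}$$
This set is admissible, since (9) holds whenever $u(U_k)\ge1-\delta$.

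Suppose that the $k$th call is at $[a,b]$. Let $U_k$ consist of the $\beta_k|U_{k-1}|$ indices in $U_{k-1}$ with the smallest $a_j$. Let $V_k$ be the union of $V_{k-1}$ and the $\alpha_km$ indices with the largest $b_j$. Answer with $P^w_{C^k}[a,b]$.

When the method outputs $\bar x=[\bar u,\bar v]$, let $U_{N+1}$ consist of the $\beta_{N+1}|U_N|$ indices in $U_N$ with the smallest $\bar u_j$. Put $V_{N+1}=V_N$ and $C=C^{N+1}$.

*The answers are the projections onto $C$.* Let $[u,v]$ be the $k$th answer, and let $\mu$ be the multiplier of the $k$th constraint in R6. We claim that
$$e^\mu\le\frac1{\delta\alpha_k}.$$
This is clear if $\mu=0$. Otherwise the constraint is tight, so $v(V_k^c)\ge\delta$. By R6, $v_j=K'b_j$ off $V_k$ and $v_j\ge K'e^\mu b_j$ on $V_k$. Therefore
$$1\ge v(V_k)\ge K'e^\mu\alpha_k\,b(V_k^c)=e^\mu\alpha_k\,v(V_k^c)\ge e^\mu\alpha_k\delta,$$
as claimed.

The earlier constraints have constant coefficients on $U_{k-1}$. So on that set $u_j$ is proportional to $a_j\exp(\mu1_{U_k}(j))$, and
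$$u(U_k)\le e^\mu\beta_k\,u(U_{k-1})\le\delta. \tag{10}$$
Now (9) gives $v(V_k)\ge1-(k+1)\delta$. Since the sets $V_l$ increase, the answer satisfies every later constraint. By R5 it equals $P_C^w[a,b]$. Thus the method, run on $C$, does output $\bar x$.

*Estimates for $F$ on $C$.* Below, $O(1)$ denotes a quantity bounded independently of $M$ and of the method.

The set $U_{N+1}$ has one element. Taking $u$ concentrated there and $v=v^0$ gives a member of $C$. Hence
$$F(\hat x)\le\kappa^{-1}\log m=M-(1-\theta)q^NM+O(1). \tag{11}$$

For a lower estimate we apply (4) in the two blocks, with
$$g=\sum_{k=1}^NM_k1_{U_k}+\kappa\theta M_{N+1}1_{U_{N+1}},\qquad g'=\sum_{k=1}^N(M_k-M_{k+1})1_{V_k}+M_{N+1}1_{V_{N+1}}.$$
Put $U_{N+2}=\emptyset$. On $U_k\setminus U_{k+1}$ we have $e^{g_j}\le m/|U_k|$. On $V_k\setminus V_{k-1}$, which has at most $me^{-M_k}$ elements, we have $g'_j=M_k$, and $g'$ vanishes off $V_N$. So the averages of $e^{g_j}$ and of $e^{g'_j}$ are at most $N+2$.

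For every $[u,v]\in C$, it follows from (4), (6) and (9) that
$$\begin{aligned}F([u,v])&\ge\sum_{k=1}^N(M_k-M_{k+1})\big(u(U_k)+v(V_k)\big)+M_{N+1}\big(\theta u(U_{N+1})+v(V_{N+1})\big)-O(1)\\&\ge\big(1-(N+1)\delta\big)M-(1-\theta)q^NM\,u(U_{N+1})-O(1).\end{aligned} \tag{12}$$

*Proof of (a).* Take $\theta=0$, and suppose that $\bar x\in C$. Then $\bar u(U_{N+1})\le\delta$, so (12) gives
$$F(\bar x)\ge\big(1-(N+2)\delta\big)M-O(1).$$
By (11), $F(\hat x)\le(1-q^N)M+O(1)$. Choose $\delta$ with $1-(N+2)\delta>\gamma$, and then take $M$ large.

*Proof of (b).* Take $\theta\in(\gamma,1)$, and write $\hat x=[\hat u,\hat v]$. Comparing (11) with (12) gives
$$\hat u(U_{N+1})\ge1-\eta-O(1)/M,\qquad\text{where }\eta=\frac{(N+1)\delta}{(1-\theta)q^N}.$$
By (5), (6) and the choice of $U_{N+1}$,
$$KL_w(\hat x,\bar x)\ge KL(\hat u,\bar u)\ge(1-\eta)\theta q^N\kappa M-O(1).$$
On the other hand, $KL_w(\hat x,x^0)\le\kappa F(\hat x)\le\kappa M+O(1)$. Choose $\delta$ with $(1-\eta)\theta>\gamma$, and then take $M$ large. ∎

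## 5. THE LOWER BOUND FOR FEASIBILITY

The thresholds in (9) fall by $\delta<1/N$ at each step, and this costs order $\log N$ in $KL(u,u^0)$ for every constraint. To match Theorem 3.1 we can afford only order $1+\log\kappa$. We achieve this by letting the thresholds depend on $u$ and by adding two constraints at each call.

**Theorem 5.1** *Let $\kappa\ge1$ and $N\ge0$. There are $J$, $x^0$, $w\in\{1,\kappa\}^J$ and an admissible set $C_1$ with the following property. For every deterministic method that knows $C_1$ and makes at most $N$ calls to $P^w_{C_2}$, there are an admissible polytope $C_2$ and a point $c\in C_1\cap C_2$ such that*
$$KL(c,x^0)\le21+\frac{8N(1+\log\kappa)}\kappa\qquad\text{and}\qquad\Psi(\bar x)>\frac1{50}.$$

**Proof:** Put
$$\alpha=\frac1{\lceil\kappa\rceil+1},\qquad\beta=\frac\alpha{200},\qquad\beta_*=\frac1{\lceil e^{20\kappa}\rceil}.$$
The first block has $\beta^{-N}\beta_*^{-1}$ coordinates. The second consists of $\alpha^{-N}$ pairs of coordinates. Again $x^0=[u^0,v^0]$, with $u^0$ and $v^0$ uniform probability vectors. Let $C_1$ be the set of nonnegative $[u,v]$ for which the two entries of $v$ in every pair are equal. We may assume that exactly $N$ calls are made.

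*Construction of $C_2$.* We build sets $U_k$ and $V_k$ as before, together with decreasing sets $W_k$ that are unions of pairs. Initially $U_0$ and $W_0$ are the two whole blocks and $V_0=\emptyset$. Let $C^k$ consist of the $[u,v]$ for which $u$ and $v$ are probability vectors and, for $l=1,\dots,k$,
$$v(V_{l-1})+\tfrac9{10}v(W_{l-1})\ge\tfrac34+\tfrac1{10}u(U_{l-1}), \tag{13}$$
$$v(V_l)+u(U_l)\ge\tfrac34+\tfrac1{10}u(U_{l-1}). \tag{14}$$
These inequalities are strict when $u(U_k)=v(W_k)=1$, so $C^k$ is admissible.

Suppose that the $k$th call is at $[a,b]$. Let $U_k$ be the fraction $\beta$ of $U_{k-1}$ with the smallest $a_j$. Among the pairs in $W_{k-1}$, select the fraction $\alpha$ on which $b$ has the largest sums, and remove them to obtain $W_k$. From each selected pair add to $V_{k-1}$ one index with the larger $b_j$. This defines $V_k$, and
$$b(V_k\setminus V_{k-1})\ge\frac\alpha2\,b(W_{k-1}). \tag{15}$$
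Answer with $P^w_{C^k}[a,b]$.

When the method outputs $\bar x=[\bar u,\bar v]$, let $U_{N+1}$ be the fraction $\beta_*$ of $U_N$ with the smallest $\bar u_j$. Put $V_{N+1}=V_N$, $W_{N+1}=W_N$ and $C_2=C^{N+1}$.

*The answers are the projections onto $C_2$.* We claim that the $k$th answer $[u,v]$ satisfies
$$v(V_k)\ge\tfrac34+\tfrac1{10}u(U_k). \tag{16}$$
Because the sets are nested, (16) implies (13) and (14) for every $l>k$, and R5 then applies.

Let $\mu$ be the multiplier of (14) for $l=k$. All other constraints of $C^k$ have constant coefficients on $U_{k-1}$ and on $W_{k-1}$. By R6, $u_j$ is proportional to $a_j\exp(\mu1_{U_k}(j))$ on $U_{k-1}$, and $v_j$ is proportional to $b_j\exp(\mu1_{V_k}(j))$ on $W_{k-1}$. Arguing as in (10), and using (15), we get
$$u(U_k)\le\beta e^\mu u(U_{k-1}),\qquad v(V_k\setminus V_{k-1})\ge\frac{\alpha e^\mu}2\,v(W_{k-1}\setminus V_k).$$

If $\alpha e^\mu\ge18$, the second inequality gives $v(V_k\setminus V_{k-1})\ge\frac9{10}v(W_{k-1})$. Then (13), with $l=k$, implies (16).

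If $\alpha e^\mu<18$, the first inequality gives $u(U_k)\le\frac1{11}u(U_{k-1})$. Then (14), with $l=k$, implies (16). This proves the claim.

*A common point.* Let $c=[u,v]$, where $u$ and $v$ are the uniform probability vectors on $U_{N+1}$ and $W_N$. Then $c\in C_1\cap C_2$. We have $1/\alpha\le3\kappa$ and $\log(1/(1-\alpha))\le1/\kappa$. So, by (6),
$$KL(c,x^0)=\frac{N\log(1/\beta)+\log(1/\beta_*)}\kappa+N\log\frac1{1-\alpha}\le21+\frac{N(\log(600\kappa)+1)}\kappa.$$
This is within the stated bound.

*The error of the output.* Suppose that $\Psi(\bar x)\le1/50$, and let $[u',v']\in C_1$ and $[u,v]\in C_2$ attain the two minima in (1). By (6), $KL(u,\bar u)\le\kappa/50$. So (5) gives
$$20\kappa\,u(U_{N+1})\le\kappa/50+\log2\le\kappa.$$
Now (14), with $l=N+1$, gives $v(V_N)\ge7/10$.

Let $B$ be the set of partners of the indices in $V_N$. It is disjoint from $V_N$, so $v(B)\le3/10$. Since $[u',v']\in C_1$, the numbers $v'(V_N)$ and $v'(B)$ have a common value $s$. The triangle inequality, applied on each of these two sets, yields
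$$H(v,v')^2\ge\big(\sqrt{v(V_N)}-\sqrt s\big)^2+\big(\sqrt{v(B)}-\sqrt s\big)^2\ge\tfrac12\big(\sqrt{0.7}-\sqrt{0.3}\big)^2>\frac1{25}.$$
But R2 and (6) give
$$H(v,v')^2\le2KL(v,\bar v)+2KL(v',\bar v)\le2\Psi(\bar x)\le\frac1{25},$$
a contradiction. ∎

**The complexity of two-set feasibility:**

Let $N(\kappa,R,\varepsilon)$ be the least number of calls with which a deterministic method can guarantee $\Psi(\bar x)\le\varepsilon$ under the assumptions of Section 3, in every dimension.

**Theorem 5.2** *There is an absolute constant $A$ such that, for all $\kappa\ge1$ and $R\ge2100\varepsilon>0$,*
$$\frac1{800}\cdot\frac\kappa{1+\log\kappa}\cdot\frac R\varepsilon\ \le\ N(\kappa,R,\varepsilon)\ \le\ A\cdot\frac\kappa{1+\log\kappa}\cdot\frac R\varepsilon.$$

**Proof:** The upper bound follows from Theorem 3.1.

For the lower bound, R1 lets us rescale all vectors and sets so that $\varepsilon=1/50$. Then $R\ge42$. If $N$ is at most the stated lower bound, we have $8N(1+\log\kappa)/\kappa\le R/2$. For any method making $N$ calls, Theorem 5.1 therefore supplies a problem with $KL(c,x^0)\le R$ and $\Psi(\bar x)>\varepsilon$. ∎

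## SUMMARY

Domination slows the MSGP and the projected IPA by a factor $\kappa$ when the entropy weights lie in $[1,\kappa]$. We have determined how much of this loss a deterministic method can avoid, uniformly in the dimension. For two-set feasibility it can save a factor of order $1+\log\kappa$, and no more. For minimizing the unweighted distance over one set it can save nothing, since the projected IPA is exactly optimal after every number of steps.

The lower bounds use polytopes whose dimension is at least exponential in the number of calls. They do not cover randomized methods, or methods restricted to affine sets. Algorithm 3.2 has large constants, and we claim no practical advantage for it. We have not determined how the feasibility bound depends on the number of sets.
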